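# Hyperbolicity, Delay, and the Growth of Privacy Loss in Trajectory Release

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast the privacy loss must grow with the horizon $T$ when the trajectory of a known dynamical system is released under differential privacy and one individual can influence every sample. The first model treated is a linear system with nondegenerate Gaussian noise and a sufficiently large mean-square tolerance. The second, treated for $(\epsilon,\delta)$-privacy with $\delta>0$, is a smooth system on a compact trapping region, with small disturbances, small individual influence, and a tolerance equal to a large multiple of the disturbance bound. In both, hyperbolicity decides the answer. Without it, every accurate mechanism has a loss at least linear in $T$, even offline. With it, a bounded loss suffices offline, even for unstable or chaotic dynamics. A publication delay of order $\log T$ then gives a bounded loss in the linear case and, using an event-triggered smoother, a loss $O(\log T)$ in the nonlinear case. We identify the exact exponential rate at which delay reduces the loss. Privacy holds for all signals, including those that violate the model.

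*Keywords:* Differential privacy, Event-triggered sampling, Smoothing, Hyperbolic dynamics, Fundamental limits.

## 1. INTRODUCTION

A monitoring system may observe the same people for years. Each of them can then affect every sample of the measured signal, and a differential privacy guarantee (Dwork et al., 2006) weakens as releases accumulate. A public model of the signal should help, since what can be inferred need not be released. It is natural to ask whether a model can only slow the consumption of the privacy budget by a constant factor, or can change its order of growth.

Private filters and observers have been designed by Le Ny and Pappas (2014) and, for nonlinear systems under contraction or stability assumptions, by Le Ny (2015) and Kawano and Cao (2020). For persistent individual influence, Fan and Xiong (2014) adapt the sampling rate. Le Ny and Hirche (2019), whose formulation is our starting point, use the sparse vector technique to obtain a loss proportional to the number of samples released. That bound is linear in the horizon $T$ whenever samples are needed at a positive rate. Packing and fingerprinting arguments give lower bounds for unstructured queries (Hardt and Talwar, 2010; Bun et al., 2014; Steinke and Ullman, 2016), but do not say which dynamical models escape them.

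Our approach comes from the following example. If $x_{k+1}=2x_k+w_k$, prediction errors double at each period, so a predictor needs a steady supply of samples. However, $2^{-d}x_{k+d}$ estimates $x_k$ with bounded error, and it is $2^d$ times less sensitive to an individual than $x_k$ is. Instability thus becomes useful once publication can be delayed.

Let $\epsilon^*(T,d)$ be the least privacy loss of any accurate mechanism with delay $d$. We prove the following.

- For linear systems with nondegenerate Gaussian noise, an eigenvalue on the unit circle forces $\epsilon^*=\Theta(T)$ at every delay. Without such an eigenvalue, logarithmic delay allows release forever with a finite budget and bounded mean-square error (Theorem 5).
- For $C^1$ systems on a compact trapping region, the offline loss is bounded if the chain recurrent set is hyperbolic, and is $\Theta(T)$ otherwise (Theorems 10 and 11). This assumes $\delta>0$, small disturbances and individual influence, and a tolerance that is a large multiple of the disturbance bound.
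- A hyperbolic model has an expansion exponent $\chi\in(0,\infty]$. If it is finite, $\delta>0$, and the parameters are in the ranges of Theorem 5 or of Theorems 10 and 12, then
$$\epsilon^*(T,\lfloor\theta\log T\rfloor)=T^{1-2\chi\theta+o(1)},\qquad 0\le\theta<1/(2\chi).$$
For $\theta>1/(2\chi)$ the loss is bounded in the linear case. In the nonlinear case it is $O(\log T)$, and this order is optimal for small $\delta$.

The closest result in dynamical systems is that of Osipov et al. (2010), who characterize $\Omega$-stable diffeomorphisms by Lipschitz periodic shadowing. Our shadowing estimates, and the slowly modulated perturbations used against nonhyperbolic models, are classical in that theory (Pilyugin, 1999). Our main lower bound uses a Hilbert space inequality in the spirit of metric cotype (Mendel and Naor, 2008), arranged so that it applies to delayed mechanisms and to every $\delta<1$.

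Section 2 formulates the problem and Section 3 proves the general lower bound. Section 4 treats linear systems. Section 5 constructs the mechanism for nonlinear systems, and Section 6 gives the corresponding converses.

*Notation.* We write $\|\cdot\|$ for the 1-norm on $\mathbb R^n$ and its induced matrix norm, $x_{s:t}$ for a finite sequence, and $\|x\|_\infty=\sup_k\|x_k\|$. Time intervals consist of integers. The distribution $\mathrm{Lap}(\lambda)$ has density $\frac\lambda2e^{-\lambda|t|}$. Positive constants $c,C$ may change from line to line and may depend on all parameters except $T$ and $d$.

## 2. PROBLEM STATEMENT

An aggregator observes a signal $x=x_{0:T-1}$ in $\mathbb R^n$ and publishes estimates $y=y_{0:T-1}$. We consider two public models, each with a notion of accuracy at tolerance $\alpha>0$.

**(L)** The signal satisfies $x_{k+1}=Ax_k+w_k$, where the $w_k$ are independent $\mathcal N(0,W)$ vectors, $W\succ0$, independent of $x_0$. Accuracy means $\mathbb E\|y_k-x_k\|^2\le\alpha^2$ for all $k$.

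**(N)** A $C^1$ map $f:\mathbb R^n\to\mathbb R^n$, not necessarily invertible, sends a nonempty compact set $K$ into its interior. An *$s$-chain* is a finite sequence in $K$ with $\|x_{k+1}-f(x_k)\|\le s$ at every step. Given $\sigma>0$ and $\beta\in(0,1)$, accuracy means $\mathbb P(\|y-x\|_\infty\le\alpha)\ge1-\beta$ for every $\sigma$-chain $x$.

### 2.1 Differential Privacy and Delay

As in Le Ny and Hirche (2019), signals $x,x'$ are *adjacent* if $\|x-x'\|_\infty\le\rho$, where $\rho>0$.

**Definition 1.** A mechanism, that is, a Markov kernel from signals to outputs, is $(\epsilon,\delta)$-differentially private if
$$\mathbb P_x(y\in E)\le e^\epsilon\,\mathbb P_{x'}(y\in E)+\delta\tag{1}$$
for all measurable $E$ and all adjacent $x,x'\in(\mathbb R^n)^T$. It has *delay* $d$ if, for every $k$, the law of $y_{0:k}$ depends only on the samples up to time $k+d$. The case $d=\infty$ is called *offline*.

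For fixed $\delta\in[0,1)$, let $\epsilon^*(T,d)$ be the infimum of $\epsilon$ over accurate $(\epsilon,\delta)$-private mechanisms with delay $d$. Put $\kappa=1$ if $\delta=0$, and $\kappa=2$ otherwise.

Besides composition and post-processing (Dwork and Roth, 2014), we use three standard facts. Suppose that some real numbers change by at most $\Delta_l$ between two inputs. Adding independent $\mathrm{Lap}(\lambda)$ noises gives (1) with $\epsilon=\lambda\sum_l\Delta_l$ and $\delta=0$. Adding independent Gaussian noises of variances $\varsigma_l^2$ gives (1) with
$$\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)},\qquad \mu^2=\textstyle\sum_l\Delta_l^2/\varsigma_l^2,\tag{2}$$
see Bun and Steinke (2016). Finally, let the statistics $g_k$ have sensitivity $\rho$, and let $\tau,\nu_k$ be independent $\mathrm{Lap}(\lambda)$ variables. Comparing $g_k+\nu_k$ with a constant plus $\tau$, up to the first exceedance or the end of the horizon, is $(3\lambda\rho,0)$-private. This is the sparse vector technique (Lyu et al., 2017).

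### 2.2 Recurrence and Hyperbolicity

In model (N), a chain is *closed* if it has at least one step and ends where it starts. The *chain recurrent set* $R$ consists of the points lying on a closed $s$-chain for every $s>0$. Let $\Omega$ be the set of two-sided orbits $(z_k)_{k\in\mathbb Z}$ of $f$ in $R$.

**Definition 2.** A *neutral mode* is a bounded nonzero solution of $v_{k+1}=Df(z_k)v_k$, $k\in\mathbb Z$, along some $z\in\Omega$. Model (N) is *hyperbolic* if it has no neutral mode.

For diffeomorphisms this is equivalent to uniform hyperbolicity of $R$ (Sacker and Sell, 1974; Churchill et al., 1977), a fact we do not need. The analogous condition for (L) is that $A$ has no eigenvalue of modulus one.

Our event detector will monitor
$$g_k(x)=\min_{p\in R}\max\{\|x_{k-1}-p\|,\ \|x_k-f(p)\|\},$$
which has sensitivity at most $\rho$. A sequence with at least two terms is *$\eta$-regular* if all its values $g_k$ are at most $\eta$. The next facts are standard and do not require hyperbolicity.

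**Proposition 3.**

(a) $R$ is nonempty and compact, and $f(R)\subset R\subset\operatorname{int}K$. For $p\in R$ and $s>0$, there is an $s$-chain with at least one step from $f(p)$ to $p$.

(b) For each $\eta>0$ there are $s>0$ and $J$ such that closed $s$-chains are $\eta$-regular, and every $s$-chain has $g_k>\eta$ for at most $J$ indices.

(c) For each $s>0$ there is $P$ such that points joined by an $s/2$-chain are joined by an $s$-chain with at most $P$ steps.

**Proof.** Since $f$ is uniformly continuous on $K$, slightly moving points of a chain only slightly changes its errors. Hence a limit of points on closed $s$-chains, with $s\to0$, belongs to $R$. It follows that $R$ is compact, that it contains the limit points of forward orbits in $K$, and that closed $s$-chains lie in any given neighborhood of $R$ for small $s$. The last step of a closed chain shows that $R\subset f(K)$. Running twice through a closed chain at $p$ and moving its second point to $f(p)$ gives the rest of (a).

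The first claim of (b) now follows. Partition $K$ into $J$ cells of diameter at most $s$. If an $s$-chain later returns to the cell of $x_k$, then $x_k$ lies on a closed $2s$-chain, so $g_{k+1}\le\eta$ when $s$ is small. Only the last visit to each cell can be an exception.

For (c), use $P$ cells of diameter at most $s/2$. From each point, jump to the last point of the chain that lies in the cell of its successor. No cell is entered twice. $\square$

## 3. BOUNDING THE PRIVACY LOSS FROM BELOW

We test a mechanism on signals made of $S$ stages. In each stage the signal takes one of $m+1$ positions along a path, with consecutive positions adjacent.

Fix $m\ge2$ and $a>0$. For $i\in\{0,\dots,m-1\}^S$ and $o\in\{0,1\}^S$, let $x^{i,o}$ be a signal. Let $t_1<\dots<t_S$ be *check times*, with $t_j$ depending only on $i_{1:j-1}$. Let $b_j\in\mathbb R^n$ be *targets*, with $b_j$ depending only on $i_{1:j}$. Assume (A1), (A2), and one of (A3), (A3′).

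- **(A1)** For fixed $i$, the signals $x^{i,o}$ are pairwise adjacent.
- **(A2)** For all $j$, $i_{1:j-1}$ and $u\in\mathbb R^n$, at least $m/4$ values of $i_j$ give $\|u-b_j\|>a$.
- **(A3)** The signal depends only on $i+o$, the $t_j$ are constant, and $b_j$ depends only on $i_j$.
- **(A3′)** The mechanism has delay $d$, and $x^{i,o}_{0:t_j+d}$ depends only on $i_{1:j-1}$, $o_{1:j-1}$ and $i_j+o_j$.

Let $Z$ count the stages with $\|y_{t_j}-b_j\|>a$.

**Proposition 4.** Suppose that an $(\epsilon,\delta)$-private mechanism, run on $x^{i,o}$ with $(i,o)$ uniform, satisfies $\mathbb P(Z\le S/40)\ge q>\delta$. Then
$$\epsilon\ge\frac{S}{9m^\kappa}-2\log\frac1{q-\delta}.\tag{3}$$

**Proof.** Consider first one stage. Take $v_0,\dots,v_m\ge0$ and $F\subset\{0,\dots,m-1\}$ with $|F|\ge m/4$. Put $\bar v_i=(v_i+v_{i+1})/2$ and $h_i=|v_{i+1}-v_i|/2$. With $i,o$ uniform, every $\bar v_i$ is at most $\min_F\bar v+2m\,\mathbb Eh$. Therefore
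$$\mathbb E\bar v^2\le8\,\mathbb E[\bar v^21_F]+8m^2\,\mathbb Eh^2,\qquad \mathbb E\bar v\le4\,\mathbb E[\bar v1_F]+2m\,\mathbb Eh .$$
Since $\mathbb Ev_{i+o}^2=\mathbb E(\bar v^2+h^2)$ and $\min(v_i,v_{i+1})=\bar v_i-h_i$, these give
$$\mathbb E\big[(1-m^{-2}1_F)\,\bar v^2\big]\le\Big(1-\frac1{9m^2}\Big)\mathbb Ev_{i+o}^2,\tag{4}$$
$$\mathbb E\big[(1-m^{-1}1_F)\min(v_i,v_{i+1})\big]\le\Big(1-\frac1{4m}\Big)\mathbb Ev_{i+o}.\tag{5}$$

Return to $S$ stages. Replace each $y_k$ by the list of possible targets within distance $a$ of it. This preserves privacy and delay, and the outputs now have mass functions $p_{i,o}$ on a finite set. Define
$$\omega_j=1-m^{-2}1\{\|y_{t_j}-b_j\|>a\},\qquad \Phi=\mathbb E_i\sum_y\omega_1\cdots\omega_S\Big(\mathbb E_o\sqrt{p_{i,o}(y)}\Big)^2 .$$
We claim that $\Phi\le(1-1/(9m^2))^S$. Under (A3), fix $y$, apply (4) in each of the $S$ coordinates in turn, and sum over $y$.

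Under (A3′), define $\Phi_j$ in the same way from the first $j$ weights and the marginal laws of $y_{0:t_j}$, and set $\Phi_0=1$. Minkowski's inequality gives
$$\sum_{y''}\Big(\mathbb E_o\sqrt{p_o(y',y'')}\Big)^2\le\Big(\mathbb E_o\sqrt{p_o(y')}\Big)^2,\tag{6}$$
so $\Phi\le\Phi_S$. Fix $i_{1:j-1}$ and $y_{0:t_j}$. Apply (4) with $v_l$ equal to the average of $\sqrt{p_{i,o}(y_{0:t_j})}$ over $o_{1:j-1}$ when $i_j+o_j=l$. Then use (6) to sum out the outputs after $t_{j-1}$. The remaining law does not depend on $l$, so $\Phi_j\le(1-1/(9m^2))\Phi_{j-1}$. This proves the claim.

For output laws $p,p'$ of adjacent signals and any event $E$, (1) implies
$$\sum_E\sqrt{pp'}\ge e^{-\epsilon/2}\sum_E\min(p,e^\epsilon p')\ge e^{-\epsilon/2}(p(E)-\delta).$$
On $\{Z\le S/40\}$, the product of the weights is at least $e^{-S/(20m^2)}$. Expanding the square in $\Phi$ and using (A1), we obtain
$$e^{-S/(20m^2)}e^{-\epsilon/2}(q-\delta)\le\Phi\le e^{-S/(9m^2)},$$
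which implies (3) with $\kappa=2$.

For $\delta=0$, use $m^{-1}$ in the weights and replace the squared average by $\min_op_{i,o}(y)$. The analogue of (6) holds, (5) replaces (4), and $\min_op_{i,o}\ge e^{-\epsilon}\mathbb E_op_{i,o}$. Thus $e^{-S/(20m)}e^{-\epsilon}q\le e^{-S/(4m)}$, which implies (3) with $\kappa=1$. $\square$

## 4. RELEASING THE STATE OF A LINEAR SYSTEM

**Theorem 5.** Consider model (L), with $\rho>0$ and $0\le\delta<1$.

(i) If $A$ has an eigenvalue of modulus one, then for every $\alpha>0$ we have $cT-C\le\epsilon^*(T,d)\le CT$ for all $0\le d\le\infty$.

(ii) Otherwise, there is $\alpha_0=\alpha_0(A,W)$ such that the following holds for $\alpha>\alpha_0$. If $A$ is stable, then $\epsilon^*(T,0)\le C$. If it is not, let $e^\chi$ be the smallest modulus of an unstable eigenvalue. Then, for each $0<\chi'<\chi$,
$$\frac{c\,Te^{-\kappa\chi d}}{d+1}-C\ \le\ \epsilon^*(T,d)\ \le\ C\big(1+Te^{-\kappa\chi'd}\big).\tag{7}$$

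(iii) In the unstable case of (ii), let $\theta>1/\chi$. For every $\epsilon>0$, some $(\epsilon,0)$-private mechanism on the infinite horizon releases each $y_k$ with delay $\lceil\theta\log(k+1)\rceil$ and root-mean-square error at most $\alpha_0+C\rho/\epsilon$, where $C=C(A,\theta)$.

**Remark 6.** The double integrator simulated by Le Ny and Hirche (2019) falls under (i), so no choice of trigger or estimator makes its privacy loss sublinear at a fixed tolerance. For unstable systems, (7) gives the same conclusion at every fixed delay.

**Proof.** *Upper bounds.* In (i), add Laplace noise to each sample. In (ii), let $P_s,P_u$ be the stable and unstable spectral projections, and let $A_u$ be the restriction of $A$ to the unstable subspace. For integers $j_k\ge0$, put
$$s_k=A^kP_sx_0+A_u^{-j_k}P_ux_{k+j_k}.$$
Under the model,
$$s_k-x_k=\sum_{l=1}^{j_k}A_u^{-l}P_uw_{k+l-1}-\sum_{l=0}^{k-1}A^lP_sw_{k-1-l}.$$
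The root-mean-square error is therefore at most
$$\alpha_0=(\mathbb E\|w_0\|^2)^{1/2}\Big(\sum_{l\ge0}\|A^lP_s\|+\sum_{l\ge1}\|A_u^{-l}P_u\|\Big).$$
On arbitrary signals, $s_k$ has sensitivity at most $\Delta_k=\rho(\|A^kP_s\|+\|A_u^{-j_k}P_u\|)$.

Take $j_k=\min(d,T-1-k)$. Then $\sum_k\Delta_k^\kappa\le C(1+Te^{-\kappa\chi'd})$, and the sum is bounded if $P_u=0$. Add Laplace noise if $\delta=0$, and Gaussian noise otherwise, with root-mean-square norm $\alpha-\alpha_0$. This proves the upper bounds in (ii).

For (iii), the choice $j_k=\lceil\theta\log(k+1)\rceil$ gives $\sum_k\Delta_k\le C\rho$, and we again add Laplace noise. Inequality (1) extends from finite prefixes to infinite outputs by the monotone class theorem.

*Lower bounds.* Fix $a\ge2\rho$ with $3200\alpha^2/a^2\le(1-\delta)/4$. Take an eigenvalue $\lambda$ of modulus $1$ in (i), or $e^\chi$ in (ii). Scale a complex eigenvector $\xi$ so that $v_k=\operatorname{Re}(\lambda^k\xi)$ has $\|v_0\|=8a$. We describe one stage by a state perturbation $\Delta x$, in a local time with the check at $0$. It is produced by the noise increments $\Delta w_k=\Delta x_{k+1}-A\Delta x_k$.

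In case (i), take
$$\Delta x_k=\frac{i+o}m\Big(1-\frac{|k|}\ell\Big)_+v_k .$$
The stage uses $L=2\ell$ noise vectors, and each increment is $O(1/\ell)$.

In case (ii), take $\Delta x_k=0$ for $k\le-\ell$, and
$$\Delta x_k=\frac{i+o}m\,v_k\quad(-\ell<k\le d),\qquad \Delta x_k=\frac im\,v_k\quad(k>d).$$
The stage uses $L=\ell+d+1$ noise vectors. The only nonzero increments are $\frac{i+o}mv_{1-\ell}$ and $-\frac omv_{d+1}$.

Choose a large constant $\ell$. Choose $m$ to be a large constant in (i), and $m=\lceil Ce^{\chi d}\rceil$ with $C$ large in (ii). Changing $o$ then moves the signal by at most $\rho$, and only within its own stage. Moreover, $\sum_k\Delta w_k^\top W^{-1}\Delta w_k\le1$. Thus, after whitening, $\Delta w(i,o)$ lies in the unit disc of a fixed plane.

We embed these perturbations in the Gaussian noise by splitting, as in Nummelin (1978). Let $U$ be uniform on that disc and independent of a uniform $(i,o)$. The density of $U+\Delta w(i,o)$ is at most $1/\pi$ and vanishes outside radius $2$. It is therefore at most $16$ times the standard Gaussian density on the plane. Consequently, the noise of a stage has the law of
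$$\tilde w+B\,\Delta w(i,o),$$
where $B$ is Bernoulli with mean $1/16$ and $(\tilde w,B)$ is independent of $(i,o)$.

Use this representation independently on $S_0=\lfloor(T-1)/L\rfloor$ consecutive stages. Given $x_0$ and all the pairs $(\tilde w,B)$, the $S$ stages with $B=1$ form a family as in Section 3. The target $b_j$ is the value of $x_{t_j}$ when $o=0$. Condition (A1) holds, as does (A3) in case (i) and (A3′) in case (ii). As $i_j$ varies, the targets are collinear with spacing $8a/m$. A ball of radius $a$ contains at most $m/4+1$ of them, which gives (A2).

A stage counted by $Z$ has $\|y_{t_j}-x_{t_j}\|>a/2$. Applying accuracy at all $S_0$ check times gives $\mathbb EZ\le4S_0\alpha^2/a^2$, so $\mathbb P(Z>S_0/800)\le(1-\delta)/4$. For $S_0\ge C$ we also have $\mathbb P(S<S_0/20)\le(1-\delta)/4$. Some value of the conditioning therefore has $S\ge S_0/20$ and $\mathbb P(Z\le S/40)\ge(1+\delta)/2$. Proposition 4 gives $\epsilon\ge cS_0/m^\kappa-C$, a bound that is trivial for $S_0<C$. Both lower bounds follow. $\square$

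## 5. DIFFERENTIALLY PRIVATE EVENT-TRIGGERED SMOOTHER

Throughout this section, model (N) is hyperbolic. We construct smoothers of small sensitivity that are valid near recurrent orbits. An event detector finds the few periods at which they cannot be used.

### 5.1 Measuring Expansion

We first derive the usual expansivity and shadowing estimates directly from Definition 2.

**Proposition 7.** There are an integer $N\ge1$ and numbers $r,\eta>0$ with the following properties.

(a) If a $\sigma$-chain $x$, with $\sigma\ge0$, is within $r$ of $z\in\Omega$ on $[k-jN,k+jN]$, then $\|x_k-z_k\|\le2^{-j}r+2N\sigma$.

(b) Every $\eta$-regular sequence is within $r/3$ of a segment of some $z\in\Omega$.

**Proof.** There is $N$ such that, for every $(1/N)$-regular $u_{-N:N}$ and every $v_{-N:N}$,
$$\|v_0\|\le\tfrac14\max_{|k|\le N}\|v_k\|+N\max_{-N\le k<N}\|v_{k+1}-Df(u_k)v_k\|.\tag{8}$$
Otherwise, normalize a counterexample for each $N$ by $\max_k\|v_k\|=1$. It has $\|v_0\|>1/4$ and residuals below $1/N$, so a diagonal subsequence converges to a neutral mode.

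Choose $r$ so that $\|Df(p)-Df(p')\|\le1/(4N)$ for $p\in K$ and $\|p-p'\|\le r$. Applying (8) with $u=z$ and $v=x-z$ gives $\|v_0\|\le\frac12\max_{|k|\le N}\|v_k\|+N\sigma$. Iteration proves (a).

An $\eta$-regular sequence is within $\eta$ of a $2\eta$-chain in $R$. By Proposition 3(a), each step of that chain can be retraced by a chain with small errors. It is thus part of a closed $\eta'$-chain $p$, where $\eta'\to0$ as $\eta\to0$, uniformly in the length. Extend $p$ periodically. For small $\eta$ it is $(1/N)$-regular, by Proposition 3(b).

On sequences with the same period, define $(\mathcal Lv)_k=v_{k+1}-Df(p_k)v_k$. By (8), $\mathcal L$ is injective, hence invertible, and $\|\mathcal L^{-1}\|\le4N/3$ in the supremum norm. The sequence $p+v$ is an orbit exactly when $\mathcal Lv=\Psi(v)$, where
$$\Psi(v)_k=f(p_k+v_k)-Df(p_k)v_k-p_{k+1}.$$
We have $\|\Psi(0)\|_\infty\le\eta'$, and $\Psi$ is $1/(4N)$-Lipschitz on the ball of radius $r$. For small $\eta$, the map $\mathcal L^{-1}\Psi$ is therefore a contraction of the ball of radius $2N\eta'$ into itself. Its fixed point gives a periodic orbit near $R$. That orbit lies in $K$, and hence in $R$. Requiring $\eta+2N\eta'\le r/3$ proves (b). $\square$

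**Definition 8.** A *ladder* with $m$ steps on an interval $I$ is a list $z^0,\dots,z^m\in\Omega$ whose consecutive members are within $r$ of each other on $I$. Repetitions are allowed. Let $M(d)$ be the supremum of the $m$ such that every ladder with $m$ steps on $(-\infty,d]$ has $\|z^0_0-z^m_0\|\le r$. The *expansion exponent* is
$$\chi=\lim_{d\to\infty}\frac{\log M(d)}d=\sup_{d\ge1}\frac{\log M(d)}d\in(0,\infty].\tag{9}$$

To justify (9), note that by shift invariance the ends of such a ladder are within $r$ at all times $k\le0$. If $m'\le M(d')$, every $m'$-th member of a ladder on $(-\infty,d+d']$ thus forms a ladder on $(-\infty,d]$. Hence $M(d+d')\ge M(d)M(d')$, and Fekete's lemma applies. Proposition 7(a) gives $M(N)\ge2$, so $\chi>0$. Similar growth rates appear in Fried (1983) and Bonk and Meyer (2017).

### 5.2 Smoothing Between Events

Given integers $\ell,D,D'$, define the windows $I_j=[-\ell-jD',\ \ell+jD]$. Let $U_j$ be the compact set of sequences on $I_j$ that are within $r/3$ of some $z\in\Omega$ there.

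**Proposition 9.** Let $0<\chi'<\chi$, $0<\gamma\le r/6$ and $\rho\le r/3$. There are positive integers $\ell,D,D'$, independent of $\rho$, and measurable maps $s_j:U_j\to\mathbb R^n$, $j\ge1$, such that:

(a) each coordinate of $s_j$ changes by at most $\rho e^{-\chi'jD}$ between adjacent elements of $U_j$;

(b) $\|s_j(x)-x_0\|\le(n+1)\gamma+2N\sigma$ for every $\sigma$-chain $x\in U_j$.

**Proof.** Choose $D>N$ with $M(D-N)\ge M_0:=\lceil e^{\chi'D}\rceil$. The ends of a ladder with $M_0$ steps on $(-\infty,D]$ are within $r$ on $(-\infty,N]$, and hence within $r/2$ at time $0$. Since $\Omega$ is compact in the product topology, there is $D'$ such that the ends of every ladder with $M_0$ steps on $[-D',D]$ are within $r$ at time $0$.

Set $\ell=N\lceil\log_2(r/\gamma)\rceil$. Given a ladder with $M_0^j$ steps on $I_j$, keep every $M_0$-th member, and do this $j$ times. This shows that its ends are within $r$ on $[-\ell,\ell]$. By Proposition 7(a), they are within $\gamma$ at time $0$.

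For $x\in U_j$ and $z\in\Omega$, let $l(x,z)\le\infty$ be the least number of adjacency steps inside $U_j$ from $x$ to a sequence within $r/3$ of $z$. Put $m_j=\lfloor r/(3\rho)\rfloor M_0^j$. Following McShane (1934), define coordinate $h$ of the smoother by
$$s_j(x)_h=\inf_{z\in\Omega}\big\{z_{0,h}+\gamma\,l(x,z)/m_j\big\}.$$
This function is lower semicontinuous by compactness. One adjacency step changes it by at most $\gamma/m_j\le\rho M_0^{-j}$, which proves (a).

Let $x$ be within $r/3$ of $\bar z\in\Omega$. Cut a path of $l(x,z)$ adjacency steps every $\lfloor r/(3\rho)\rfloor$ steps, and choose an orbit within $r/3$ of each cut point. This gives a ladder on $I_j$ from $\bar z$ to $z$, so $\|z_0-\bar z_0\|\le\gamma(1+l(x,z)/m_j)$. Consequently $\bar z_{0,h}-\gamma\le s_j(x)_h\le\bar z_{0,h}$. Finally, $\|x_0-\bar z_0\|\le\gamma+2N\sigma$ by Proposition 7(a). $\square$

### 5.3 Detecting Events and Releasing Estimates

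Let $\sigma_0$ and $J$ be given by Proposition 3(b) at level $\eta/8$, and put
$$\rho_0=\min\Big\{\frac r3,\frac{\eta}{16(2J+1)}\Big\},\qquad \gamma=\min\Big\{\frac r6,\frac{\alpha}{4(n+1)}\Big\}.$$
The detector declares an event at period $k\ge1$ if
$$g_k(x)+\nu_k>\eta/2+\tau ,\tag{10}$$
where $\tau,\nu_k$ are independent $\mathrm{Lap}(\lambda)$ variables. The hidden variable $\tau$ is redrawn only after an event. At the $(J+1)$-th event the mechanism halts, and all estimates from that period on are zero. We also regard periods $0$ and $T$ as events, without counting them toward halting.

Let $j^*=\max\{0,\lfloor(d-\ell)/D\rfloor\}$. The *level* of a period $k$ is the largest $j$ with $1\le j\le j^*$ such that $k+I_j$ contains no event, or $0$ if there is none. At level $0$ the estimate is the sample $x_k$. At level $j\ge1$ it is $s_j$ applied to the window $k+I_j$, with value zero if that window is not in $U_j$.

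The mechanism adds independent Gaussian noise to each coordinate of the estimate. The variance is $1/(C_1(j+1))$ at a level $j<j^*$, and $1/(C_1\log2T)$ at level $j^*$, for a large constant $C_1$. By construction, the delay is at most $d$.

**Theorem 10.** Let model (N) be hyperbolic, with $\sigma\le\sigma_0$, $\rho\le\rho_0$, $\alpha\ge4N\sigma$ and $\delta,\beta\in(0,1)$. For each $0<\chi'<\chi$,
$$\epsilon^*(T,d)\le C\rho\,\big(1+Te^{-2\chi'd}\big)\log2T,\qquad \epsilon^*(T,\infty)\le C\rho,$$
where $C$ is also independent of $\rho$.

**Proof.** Put $\zeta=\min(\delta,\beta)/2$ and $\lambda=(8/\eta)\log(2T/\zeta)$. The detector's transcript is $(\epsilon_1,0)$-private with $\epsilon_1=3(J+1)\lambda\rho$. Except with probability $\zeta$, all its noises have magnitude at most $\eta/8$. In that case (10) implies $g_k>\eta/4$, and silence implies $g_k\le3\eta/4$.

*Accuracy.* Under these noise bounds a $\sigma$-chain causes no halt, and its event-free windows lie in $U_j$ by Proposition 7(b). Proposition 9(b) bounds every error before Gaussian noise by $3\alpha/4$.

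A period of level $j<j^*$ has an event in $k+I_{j+1}$. For every transcript there are thus at most $(J+3)|I_{j+1}|\le C(j+1)$ such periods. There are at most $T$ periods of level $j^*$. By a Gaussian tail bound and a union bound, a large $C_1$ makes all the Gaussian vectors have norm at most $\alpha/4$, except with probability $\beta/2$.

*Privacy.* Fix arbitrary adjacent signals $x,x'$. Call a transcript *good* if its silent periods have $g_k(x)\le3\eta/4$. These periods also have $g_k(x')\le\eta$, so the windows used for both signals lie in the sets $U_j$. Given a good transcript, Proposition 9(a) lets us apply (2) with
$$\mu^2\le C\rho^2\Big(\sum_{j\ge0}(j+1)^2e^{-2\chi'jD}+Te^{-2\chi'j^*D}\log2T\Big).$$
Since $j^*D\ge d-\ell-D$, the conditional laws satisfy (1) with parameters $\delta/2$ and
$$\epsilon_2\le C\rho\big(1+Te^{-2\chi'd}\log2T\big).$$
Summing over good transcripts gives
$$\mathbb P_x(y\in E)\le e^{\epsilon_1+\epsilon_2}\,\mathbb P_{x'}(y\in E)+\delta/2+\zeta,\tag{11}$$
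which proves the first bound.

*Offline release.* Take $j^*=\infty$, so that $\epsilon_2\le C\rho$, and change the detector. Let $H(x)$ consist of the $J$ periods with the largest $g_k$, with ties broken by index, or of all periods if there are fewer. Let $g^*$ be the largest remaining value, or zero if none remains. It has sensitivity at most $\rho$. Halt at once if $g^*+\tau>\eta/4$. Otherwise declare events at the periods $k\in H(x)$ with $g_k+\nu_k>\eta/2$.

For a fixed adjacent pair, consider the variant that tests all periods in $H(x)\cup H(x')$. It uses at most $2J+1$ noisy values, so its two transcript laws have likelihood ratio at most $e^{\epsilon_1}$, where now $\epsilon_1=(2J+1)\lambda\rho\le\lambda\eta/16$. Except with probability $\zeta=(2J+1)e^{-\lambda\eta/8}$, these noises have magnitude at most $\eta/8$. In that case a $\sigma$-chain causes no halt, and the absence of a halt implies $g^*\le3\eta/8$. The variant then agrees with the actual detector on either input, and silent periods have $g_k\le5\eta/8$.

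Thus (11) holds for the variant. It holds for the actual mechanism with additive term $\delta/2+\zeta(2+e^{\epsilon_1+\epsilon_2})$. A sufficiently large constant $\lambda$ makes this at most $\delta$ and gives $\zeta\le\beta/2$. Accuracy follows as before. $\square$

## 6. COMPLETING THE CLASSIFICATION

It remains to show that hyperbolicity is necessary and that the exponent in Theorem 10 cannot be improved.

**Theorem 11.** Suppose that model (N) has a neutral mode. For every $G>0$ there is $\sigma_1>0$ such that, if $\sigma\le\sigma_1$, $\alpha\le G\sigma$ and $\delta+\beta<1$, then for every $\rho>0$,
$$cT-C\le\epsilon^*(T,d)\le CT,\qquad 0\le d\le\infty .$$

**Proof.** For the upper bound, draw in advance additive noise with density proportional to $\exp(-\epsilon\|\xi\|_\infty/\rho)$ on $(\mathbb R^n)^T$ (Hardt and Talwar, 2010). This is $(\epsilon,0)$-private and has no delay. Since $\mathbb E\|\xi\|_\infty=nT\rho/\epsilon$, the choice $\epsilon=nT\rho/(\alpha\beta)$ suffices.

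For the lower bound, shift and scale a neutral mode along $z$ so that $\|v\|_\infty=1$ and $\|v_0\|\ge1/2$. Put $a=2G\sigma$ and $\ell=\lceil64G\rceil$, and choose $m\ge16a/\min(\rho,G\sigma)$. A stage follows
$$z_k+16a\,\frac{i+o}m\Big(1-\frac{|k|}\ell\Big)v_k,\qquad|k|\le\ell .$$
It then returns from $z_\ell$ to $z_{-\ell}$ along a fixed $\sigma$-chain, provided by Proposition 3(a). The errors in the displayed segment are at most $16a/\ell+o(a)\le\sigma/2+o(\sigma)$. Since $R\subset\operatorname{int}K$, the stage is a closed $\sigma$-chain when $\sigma$ is small.

Concatenate $S\ge cT-1$ stages, and fill the remaining periods with an exact orbit. Use the targets $z_0+16a(i_j/m)v_0$ at local time $0$. Conditions (A1)–(A3) hold as in Section 4. Each target is within $G\sigma$ of the signal, so an output with error at most $\alpha$ has $Z=0$. Apply Proposition 4 with $q=1-\beta$. $\square$

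**Theorem 12.** Let model (N) be hyperbolic with $\chi<\infty$. Let $\alpha\le r/4$, $\sigma,\rho>0$, $\delta+\beta<1$, and $k_0=\lceil\max_{u\in K}\|u\|/\rho\rceil$.

(i) For finite $d$, $\ \epsilon^*(T,d)\ge c\,Te^{-2\chi d}/(d+1)-C$.

(ii) For finite $d$, if $\beta+k_0\delta\le1/4$, then $\ \epsilon^*(T,d)\ge k_0^{-1}\log\big(T/(d+1)\big)-C$.

(iii) If $\delta=0$, then $\ \epsilon^*(T,\infty)\ge cT-C$.

**Proof.** (i) Put $\rho'=\min(\rho,\sigma,r/4)$ and $\ell_0=N\lceil\log_2(r/\rho')\rceil$. By (9), there is a ladder on $(-\infty,d+1+\ell_0]$ with $m_0\le Ce^{\chi d}$ steps whose ends are more than $r$ apart at time $0$. Repeat each end $m_0$ more times, obtaining $z^0,\dots,z^m$ with $m=3m_0$.

By Proposition 7(a), consecutive members are within $\rho'$ at times $k\le d+1$, and within $2^{-j}\rho'$ at times $k\le-jN$. With $\ell=N\lceil\log_24m\rceil$, all members are therefore within $\sigma/4$ of $z^0$ at times $k\le-\ell$.

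Let $p=z^0_{-\ell-1}$. A stage begins with the $\sigma$-chain
$$p,\ z^{i+o}_{-\ell},\ \dots,\ z^{i+o}_d,\ z^i_{d+1}.$$
Proposition 3(a) gives a $\sigma/4$-chain from $z^i_{d+1}$ back to $z^i_{-\ell-1}$. Move its last point to $p$ and apply Proposition 3(c). This closes the stage by a $\sigma$-chain of bounded length that depends only on $i$.

Each stage has at most $C(d+1)$ steps. Concatenate $S\ge cT/(d+1)-1$ stages and continue along an exact orbit. Take $a=r/2$ and the targets $z_0^{i_j}$ at local time $0$. Conditions (A1) and (A3′) hold by construction. No ball of radius $a$ contains both $z^0_0$ and $z^m_0$, so (A2) holds. An output with error at most $\alpha$ has $Z=0$, because $\alpha+\rho'\le a$. Proposition 4 proves (i).

For the other parts, use this construction with $d=0$. It gives two closed $\sigma$-chains at $p$ that are more than $r$ apart at a common offset. Concatenating them in the two possible orders gives two such blocks with the same number $P$ of steps. Let $X$ be a concatenation of independent uniform choices of these blocks. An output independent of $l$ of the choices tracks those $l$ blocks within $\alpha$ with probability at most $2^{-l}$.

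(iii) The signal $X$ is at most $k_0$ adjacency steps from zero. The usual packing argument gives $1-\beta\le e^{k_0\epsilon}2^{-\lfloor T/P\rfloor}$.

(ii) We adapt the nested-interval argument of Cohen et al. (2024). For a nondecreasing sequence $h$ in $\{0,\dots,k_0\}$, give the mechanism the input $(1-h_k/k_0)X_k$. Let $F$ be $d$ plus the first period at which $\|y_k-X_k\|>\alpha$, with $F=\infty$ if there is none. Then:

- for $h=0$, we have $\mathbb P(F<\infty)\le\beta$;
- $\mathbb P(F=t)$ depends only on $h_{0:t}$;
- the laws of $F$ satisfy (1) when $h$ changes by at most one at each period;
- if $h_t=k_0$ and $t+4P\le T$, then $\mathbb P(F<t+4P+d)\ge7/8$, since the input is independent of three complete blocks in $[t,t+4P)$.

Let $B=\lceil2e^\epsilon\rceil$, and suppose that $T\ge B^{k_0}(4P+d)$. Start with $h^0=0$ and the initial interval $Q_0$ of that length. Write $\pi_j=\mathbb P_{h^j}(F\in Q_j)$. Split $Q_j$ into $B$ equal intervals, and let $Q_{j+1}$ be one of least probability under $h^j$. Obtain $h^{j+1}$ by adding one to $h^j$ from the start of $Q_{j+1}$ onward. Then $\pi_{j+1}\le\pi_j/2+\delta$.

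Since $h^{k_0}$ agrees with $h^j$ before $Q_{j+1}$,
$$\mathbb P_{h^{k_0}}(F\le\max Q_{k_0})\le\sum_{j=0}^{k_0}\pi_j\le2\beta+2k_0\delta\le\tfrac12 .$$
This contradicts the last property in the list. Hence $T<(3e^\epsilon)^{k_0}(4P+d)$, which proves (ii). $\square$

Theorems 10 and 12 give the delay exponent announced in the introduction. They also show that $\chi$ does not depend on the choice of $r$ in Proposition 7.

Three examples illustrate the classification. If $R$ consists of finitely many hyperbolic equilibria and cycles, then $\chi=\infty$, and Theorem 10 gives a loss $O(\log T)$ with delay $\theta\log T$ for any $\theta>0$.

If $f$ samples a smooth autonomous flow with a limit cycle in $K$, the velocity along the cycle is a neutral mode. Theorem 11 then forces a linear loss, although the motion is regular.

Finally, consider the map $(\varrho,\vartheta)\mapsto((1+\varrho)/2,\,2\vartheta)$, in polar coordinates on the annulus $1/2\le\varrho\le2$. Here $R$ is the unit circle, and the model is hyperbolic and chaotic. Small angular differences double at each step, so $M(d)$ is of order $2^d$ and $\chi=\log2$. For $\delta>0$ and parameters satisfying Theorems 10 and 12(ii), its least privacy loss is $\Theta(T)$ in real time, $\Theta(\log T)$ with delay $\theta\log_2T$ for any $\theta>1/2$, and bounded offline.

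We have not optimized the constants, and we do not claim that the nonlinear smoother can be computed efficiently. When $\chi=\infty$, we do not determine whether the factor $\log T$ is needed.
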